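\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\perf}{\operatorname{perf}}

\title{The Price of Factorization in Global-Local Control\\ of Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a global-local intervention policy, a global head chooses a budget, a
message-passing local head samples one weight per bank, and the budget is
divided in proportion to the weights. We determine what fraction of the optimal
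reduction in unpaid liabilities such a policy can guarantee on Eisenberg--Noe
networks with $n$ banks. Even when every bank sees its entire default cluster,
the answer is $\Theta(n^{-(1-1/\sqrt2)})$. It is attained by a local score
multiplied by an independent two-point lottery, and it exceeds by a polynomial
factor what deterministic evaluation can guarantee.

The loss arises because the local head does not see the global decision. If it
may condition on a global decision with $M$ values, the best guarantee is
$n^{-1/(M+O(1))}$ up to absolute constants. Hence $\log_2\log n+O(1)$ bits are
necessary and sufficient for a constant fraction of the optimum. As an
application, we show that in large networks of bounded financial connectivity,
no factorized policy of any depth has an asymptotically better guarantee than
paying banks pro rata to their capital deficits.
\end{abstract}

\section{Introduction}

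Default losses travel along interbank liabilities, so the benefit of supporting
a bank depends on its position in the financial network. In the clearing model
of Eisenberg and Noe \cite{EN}, a regulator who knows the whole network can find
an optimal capital injection by linear programming \cite{Li}. Greedy targeting
is studied in \cite{Demange,KKZ}, and discrete bailouts under inequality
constraints in \cite{PK}. A regulator may also want a rule that applies to many
networks and that can be explained to each bank from that bank's own
surroundings.

Detering, Grell and Meyer-Brandis \cite{DGM} propose a policy class for this
purpose. One head selects the budget from a summary of the whole network. A
second head, built on a message-passing neural network (MPNN), independently
samples a weight for each bank from its $K$-hop neighborhood. The budget is
split in proportion to these weights. They prove convergence of a
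policy-gradient method to stationary points and examine the cost of the
architectural restrictions numerically. They also exhibit a symmetric network
with bankruptcy costs on which equal treatment is expensive, and they leave the
gap between stochastic and deterministic evaluation for future work.

We ask how good the best policy of this form is. To isolate the effect of the
factorization, we remove two evident obstacles. There are no bankruptcy costs,
so the objective is concave and symmetric banks can be treated equally at no
loss. Moreover, every bank sees all defaults that interact with its own, so it
knows exactly what capital can achieve there. What a bank does not know is how
much competition there is for the budget. The proportional split is the only
mechanism that reconciles the banks, and we quantify how well it can do so.

Proportional allocation is known to be efficient when weights respond to one
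another. Equilibria of Kelly's mechanism reach $3/4$ of the optimal welfare
\cite{JT}, and iterated reweighting yields almost optimal fractional matchings
\cite{AMZ}. The distributed bailout algorithm of \cite{Li} is also iterative.
Our weights are drawn once, without feedback. This is closer to optimization
without communication \cite{PY}, with the difference that the normalization
couples the decisions. The closest work on global signals is the coordination
complexity of Cummings et al.\ \cite{CLRRW}. They broadcast rounded dual prices,
with $O(\log n)$ bits per coupling constraint, to solve normalized separable
convex programs almost optimally. We also broadcast a price. For the weaker goal
of a constant factor under one budget constraint, we need exponentially fewer
bits and no normalization, and we prove a matching lower bound. We know of no
earlier bounds for independently sampled weights in this setting, or for the
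tradeoff between their performance and the number of signals.

We obtain the following results.
\begin{itemize}
\item The best guarantee of a factorized policy is
$\Theta(n^{-(1-1/\sqrt2)})$, with no logarithmic gap (Theorem~\ref{thm:main}).
The upper bound covers arbitrary weight distributions and every depth. On any
finite set of networks, the lower bound is attained by an MPNN policy as defined
in \cite{DGM} (Proposition~\ref{prop:mpnn}).
\item If the local head may condition on one of $M\ge2$ global decisions, the
optimal exponent lies between $1/(M+6)$ and $1/(M-1)$
(Theorem~\ref{thm:signals}). A common random signal that carries no information
about the network already reduces the loss to a logarithmic factor
(Corollary~\ref{cor:noise}).
\item If every bank owes at most a fraction $\beta$ of its debt to other banks,
the best guarantee of a factorized policy tends to exactly $1-\beta$, and a pro
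rata rule attains this value (Theorem~\ref{thm:prorata}).
\end{itemize}

Section~\ref{sec:model} describes the intervention problem and
Section~\ref{sec:policies} the policies. Section~\ref{sec:results} states the
main bounds. Section~\ref{sec:application} treats bounded connectivity and
discusses the scope of the results. All proofs are in the appendix.

\section{Intervention Problem on Financial Networks}\label{sec:model}

A network $G$ consists of $n$ banks with external assets $e_i\ge0$, outside
liabilities $o_i\ge0$ and interbank liabilities $L_{ij}\ge0$, where $L_{ii}=0$.
Total liabilities, relative liabilities and net worth are
\[
\bar p_i=o_i+\sum_jL_{ij},\qquad \Pi_{ij}=L_{ij}/\bar p_i,\qquad
C_i=e_i+\sum_jL_{ji}-\bar p_i,
\]
with $\Pi_{ij}=0$ if $\bar p_i=0$. We write $|\cdot|$ for the $\ell^1$-norm and
$\wedge$ for the componentwise minimum. After an injection $x\in\R_+^n$, the
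clearing vector $p(x)$ is the greatest solution in $[0,\bar p]$ of
\begin{equation}\label{eq:clearing}
p=\bar p\wedge(e+x+\Pi^\top p).
\end{equation}
The right-hand side is continuous and monotone in $p$. Hence $p(x)$ is the limit
of its iteration from $\bar p$, and $p(x)$ dominates every subsolution, that is,
every $p\ge0$ satisfying \eqref{eq:clearing} with ``$\le$''.

We normalize the available budget to one and define the \emph{relief} and its
optimum by
\[
F(x)=\sum_i\bigl(p_i(x)-p_i(0)\bigr),\qquad
\OPT(G)=\max\{F(x):x\ge0,\ |x|\le1\}.
\]
This is the one-decision setting of \cite{DGM}, in which all banks are eligible
for support, without bankruptcy costs, fire sales or default penalty. Their
reward for spending the budget $|x|$ then equals $F(x)-(\kappa-1)|x|$ up to an
additive constant, where $\kappa$ is the unit cost of intervention. Thus $F$
measures the quality of the allocation for a given budget.

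Bank $i$ \emph{defaults} if $p_i(0)<\bar p_i$. We only consider networks with at
least one default, so that $\OPT(G)>0$. Distances and connectivity ignore the
direction of edges. A \emph{default cluster} is a connected component of the
subgraph induced by the defaulting banks. For $K\ge1$, let $\mathcal G_{n,K}$ be
the set of networks with $n$ banks whose default clusters have diameter at most
$K$. For $K\ge n-1$ this is no restriction.

\section{Global-Local Policies}\label{sec:policies}

The \emph{view} of bank $i$ is the subnetwork induced by the banks within
distance $K$ of $i$, rooted at $i$ and taken up to isomorphism. Each bank $j$ in
it carries the features $(e_j,o_j,\bar p_j,C_j)$.

\begin{definition}[Policy with $M$ signals]
A \emph{local rule} assigns to each view a probability distribution on
$[0,\infty)$. It may depend on $n$ and $K$. A \emph{policy with $M$ signals}
consists of $M$ local rules and a global head. The global head observes the
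whole network and selects, possibly at random, a budget $b\in[0,1]$ and one of
the rules. The banks then draw independent weights $W_i$ from that rule and
receive
\[
x_i=b\,W_i\Big/\sum_jW_j,
\]
with $x=0$ if all weights vanish. A policy with $M=1$ is called
\emph{factorized}.
\end{definition}

Every policy in \cite{DGM} whose local head uses $K$ layers is factorized,
whatever its width, aggregation, parameters and set of weights. The same holds
for its deterministic evaluation and for attention-based local encoders.

Since $F$ is nondecreasing, the choice $b=1$ is best. For a local rule $\pi$
used with $b=1$, let $\perf(\pi,G)=\E F(x)/\OPT(G)$. The best guarantee with $M$
signals is therefore
\[
\rho_M(n,K)=\sup_{\pi_1,\dots,\pi_M}\ \inf_{G\in\mathcal G_{n,K}}\
\max_{j}\ \perf(\pi_j,G).
\]

\section{Worst-Case Performance Analysis}\label{sec:results}

Banks in the same cluster interact through clearing, but they cannot coordinate
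their random draws. Our policies rest on the following lemma, which replaces
the network by one utility function per bank.

\begin{lemma}[Local utilities]\label{lem:utilities}
For $G\in\mathcal G_{n,K}$ there are continuous, concave, nondecreasing
functions $u_i$ on $[0,\infty)$ with $u_i(0)=0$, each determined by the view of
bank $i$, such that
\[
F(x)\ge\sum_iu_i(x_i)\quad\text{for all }x\ge0,\qquad
V:=\max_{x\ge0,\,|x|\le1}\sum_iu_i(x_i)\ge\tfrac14\OPT(G).
\]
\end{lemma}

Our upper bounds use networks assembled from a two-bank building block.

\begin{definition}[Pairs]\label{def:pair}
Let $1/s\in\mathbb N$ and $d\ge1$. A \emph{pair of type $(s,d)$} consists of two
banks without external assets. Each owes $s/2$ to the outside and $(d-1)s/2$ to
the other bank. We call $s$ the \emph{size} and $d$ the \emph{amplification} of
the pair.
\end{definition}

Adding the two clearing equations gives $(p_1+p_2)/d\le x_1+x_2$. A pair that
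receives the total amount $y$ therefore yields relief at most $d\min\{y,s\}$,
and an equal split of $s$ yields $ds$. A \emph{test network} for the type
$(s,d)$ is a disjoint union of $1/s$ \emph{target} pairs of this type, some
\emph{decoy} pairs, and banks with empty balance sheets. It belongs to
$\mathcal G_{n,K}$ for every $K\ge1$, and its optimum is at least $d$.

\subsection{Factorized Policies}\label{subsec:factorized}

Throughout, we set
\[
\alpha=1-\frac1{\sqrt2}\approx0.293,\qquad q=1+\sqrt2.
\]

\begin{theorem}[Optimal guarantee of factorized policies]\label{thm:main}
There is an absolute constant $c_0$ such that, for all $n,K\ge1$,
\[
\frac{n^{-\alpha}}{3000}\le\rho_1(n,K)\le c_0\,n^{-\alpha}.
\]
The lower bound is achieved by the rule
\begin{equation}\label{eq:rule}
\phi_i=\max_{1/n\le s\le1}\frac{u_i(s)^{q}}{s^{q-1}},\qquad
W_i=\begin{cases}
n^{1/\sqrt2}\,\phi_i&\text{with probability }n^{-\alpha},\\
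\phi_i&\text{otherwise.}
\end{cases}
\end{equation}
For large $n$, the upper bound already holds on a fixed family of $O(\log n)$
test networks with amplifications at most $n$.
\end{theorem}

\begin{remark}[Origin of the exponent]
The following heuristic is not used in the proof. To guarantee a fraction $\eps$
of the optimum, a pair of type $(s,d)$ must bid enough to be funded with
probability about $\eps$. Suppose that this bid is $sd^{\,r}$ for some power
$r$. Two crowds are worth only $\eps d$, and so must not outbid a target of
amplification $d$. The first has $n$ pairs of type $(1,\eps d)$, which requires
$n\eps^{1+r}\le1$. The second has $1/\eps$ pairs of type $(1/n,\eps^2nd)$, about
one of which bids, and this requires $(\eps^2n)^r\le n$. For $\eps=n^{-a}$ the
conditions read $(1-a)/a\le r\le1/(1-2a)$. They first become compatible at
$a=\alpha$ and $r=q$.
\end{remark}

Local rules form a larger class than MPNN policies. The next result shows that
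the optimal order is nevertheless reached within the architecture of \cite{DGM}.

\begin{proposition}[Realization by an MPNN]\label{prop:mpnn}
For every finite set of networks with $n$ banks, there are a finite set of
admissible weights and an MPNN policy with sum aggregation, $\tanh$ activation
and softmax heads whose expected relief is at least $n^{-\alpha}\OPT(G)/3000$ on
each network $G$ of the set.
\end{proposition}

The lottery in \eqref{eq:rule} cannot be dispensed with.

\begin{example}[Deterministic evaluation]\label{ex:det}
Let $n\ge4$, $N=\lfloor n/4\rfloor$ and $R=N^{1/3}$. Suppose that a
deterministic rule gives total weights $w_1,w_2,w_3$ to pairs of the types
$t_1=(1,1)$, $t_2=(1/N,R^2)$ and $t_3=(1,R)$. Test $t_1$ against one decoy of
type $t_2$, test $t_2$ against $N$ decoys of type $t_3$, and test $t_3$ against
$N$ decoys of type $t_1$. In each case the decoys yield at most $1/R$ of the
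optimum, so we may assume that all three weights are positive. The targets
yield at most the fractions $w_1/w_2$, $w_2/w_3$ and $w_3/(Nw_1)$, whose product
is $R^{-3}$. On one of the three networks, the performance is thus at most
$2N^{-1/3}$.
\end{example}

Since $\alpha<1/3$, sampling improves the best guarantee by a polynomial factor.
This happens although the objective is concave and there is no symmetry that
needs to be broken.

\subsection{Conditioning on the Global Decision}\label{subsec:signals}

\begin{theorem}[Tradeoff between signals and performance]\label{thm:signals}
For all $n,K\ge1$ and $M\ge2$,
\[
\frac1{24}\,(4n)^{-1/(M-1)}\le\rho_M(n,K)\le24\,n^{-1/(M+6)}.
\]
The lower bound is achieved by deterministic rules. In particular, for fixed
$0<\delta\le1/48$, the least number of bits $\log_2M$ that guarantees the
fraction $\delta$ is $\log_2\log n+O(1)$.
\end{theorem}

The global head sends the logarithm of a price for capital modulo $M$, and each
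bank recovers the price from the scale of its own utility. This is an instance
of the binning idea in coding with side information \cite{WZ}. Banks that decode
incorrectly turn out to be too small to matter.

\begin{remark}
At the cost of a factor two, the signal can be encoded by $M$ budget levels in
$[1/2,1]$, because $F$ is concave. It therefore suffices to pass the selected
budget to the local head as an additional input.
\end{remark}

\begin{corollary}[Common noise]\label{cor:noise}
Suppose that the signal takes arbitrarily many values but is drawn
independently of the network. Then the best guarantee on $\mathcal G_{n,K}$ is
$\Omega(1/\log n)$ and $O(\log\log n/\log n)$.
\end{corollary}

\section{Applications to Systemic Risk}\label{sec:application}

\subsection{Networks with Bounded Financial Connectivity}\label{subsec:beta}

A network has \emph{financial connectivity} at most $\beta\in(0,1)$ if
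$\sum_j\Pi_{ij}\le\beta$ for all $i$ \cite{GY}. A unit of capital then yields at
most $1/(1-\beta)$ units of relief. For this reason the ratio $1-\beta$ also
appears in the centralized rounding algorithm of \cite{PK}. For factorized
policies, this elementary ratio cannot be improved.

\begin{theorem}[Asymptotic optimality of pro rata support]\label{thm:prorata}
The rule $W_i=\max\{-C_i,0\}$ has performance at least $1-\beta$ on every
network of financial connectivity at most $\beta$. Conversely, for all $n$ and
$K$, every local rule has performance at most
\[
1-\beta+16\bigl((1-\beta)n\bigr)^{-1/6}
\]
on some network in $\mathcal G_{n,K}$ of financial connectivity at most $\beta$.
\end{theorem}

For fixed $\beta$ and large $n$, neither message passing nor sampling improves
on the guarantee of a rule that reads only the bank's own balance sheet.

\subsection{Scope of the Results}

The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:signals} persist under
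bankruptcy costs \cite{RV}. Suppose that a defaulting bank pays only a fraction
$\theta\in(0,1)$ of its assets. Replace a pair of type $(s,d)$ by one bank with
outside liabilities $\ell=s(d-\theta)/(1-\theta)$ and assets $\ell-s$. An
injection $y$ yields relief $\theta y$ for $y<s$ and $ds$ for $y\ge s$. The
proofs use only that the relief is at most $d\min\{y,s\}$, with equality at
$y=s$.

These upper bounds also hold on connected networks, with $n$ replaced by a
number of order $n/K$. Let each pair owe its outside liabilities to the first
bank of its own path of $K$ solvent banks, and attach the far ends of the paths
and all remaining banks to a solvent hub. The view from a pair still depends
only on its type, and weights on the added banks only waste capital.

Our guarantees concern one decision with a given budget cap. We do not claim
them for the multi-period problem of \cite{DGM} or under bankruptcy costs. They
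are worst-case statements about what policies can represent, and they say
nothing about training. The constants are not optimized, so
Theorem~\ref{thm:main} is uninformative for networks of a few hundred banks. The
exact exponent for each fixed $M\ge2$ remains open.

\begin{thebibliography}{99}\small
\bibitem{AMZ} S. Agrawal, V. Mirrokni, M. Zadimoghaddam. Proportional
allocation: simple, distributed, and diverse matching with high entropy. ICML,
2018.
\bibitem{Bach} F. Bach. Submodular functions: from discrete to continuous
domains. \emph{Math. Program.} 175, 2019.
\bibitem{BV} A. Badanidiyuru, J. Vondr\'ak. Fast algorithms for maximizing
submodular functions. SODA, 2014.
\bibitem{BF} T. Banerjee, Z. Feinstein. Pricing of debt and equity in a
financial network with comonotonic endowments. arXiv:1810.01372.
\bibitem{CLRRW} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, Z. S. Wu.
Coordination complexity: small information coordinating large populations.
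arXiv:1508.03735.
\bibitem{Demange} G. Demange. Contagion in financial networks: a threat index.
\emph{Management Sci.} 64, 2018.
\bibitem{DGM} N. Detering, F. Grell, T. Meyer-Brandis. Reinforcement learning
for global-local control of dynamic networks with applications to systemic risk.
arXiv:2610.29906.
\bibitem{EN} L. Eisenberg, T. Noe. Systemic risk in financial systems.
\emph{Management Sci.} 47, 2001.
\bibitem{GY} P. Glasserman, H. P. Young. How likely is contagion in financial
networks? \emph{J. Banking Finance} 50, 2015.
\bibitem{GKMS} M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension
reduction via colour refinement. ESA, 2014.
\bibitem{JT} R. Johari, J. Tsitsiklis. Efficiency loss in a network resource
allocation game. \emph{Math. Oper. Res.} 29, 2004.
\bibitem{KKZ} P. Kanellopoulos, M. Kyropoulou, H. Zhou. Forgiving debt in
financial network games. arXiv:2202.10986.
\bibitem{Li} Z. Li, X. Lin, B. Peleato-Inarrea, I. Pollak. Optimal monitoring
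and mitigation of systemic risk in financial networks. arXiv:1410.2570.
\bibitem{PK} M. Papachristou, J. Kleinberg. Allocating stimulus checks in times
of crisis. arXiv:2106.07560.
\bibitem{PY} C. Papadimitriou, M. Yannakakis. Linear programming without the
matrix. STOC, 1993.
\bibitem{Pinkus} A. Pinkus. Approximation theory of the MLP model in neural
networks. \emph{Acta Numerica} 8, 1999.
\bibitem{RV} L. C. G. Rogers, L. A. M. Veraart. Failure and rescue in an
interbank network. \emph{Management Sci.} 59, 2013.
\bibitem{WZ} A. Wyner, J. Ziv. The rate-distortion function for source coding
with side information at the decoder. \emph{IEEE Trans. Inform. Theory} 22,
1976.
\bibitem{Xu} K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph
neural networks? ICLR, 2019.
\end{thebibliography}

\section{Appendix}

We begin with the local utilities and with an estimate for test networks. The
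remaining subsections prove the results in the order in which they were stated.

\subsection{Preliminaries}

\subsubsection{Local utilities}

Concavity and submodularity of clearing payments are known \cite{EN,BF}, and we
include the short argument. The construction of the $u_i$ combines the greedy
lower bound for continuous submodular functions \cite{Bach} with descending
thresholds as in \cite{BV}. We arrange it so that it is canonical and local.

\begin{proof}[Proof of Lemma~\ref{lem:utilities}]
\textbf{Properties of the relief.}
Consider the nondecreasing concave functions $g$ on $\R_+^n$ whose increments
$g(x+z)-g(x)$ are nonincreasing in $x$ for every $z\ge0$. This class contains
the constants and the coordinates, and it is closed under nonnegative linear
combinations and pointwise limits. It is also closed under $g\mapsto c\wedge g$,
because
\[
c\wedge g(x+z)-c\wedge g(x)=\min\{(c-g(x))^+,\ g(x+z)-g(x)\}.
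\]
Iterating \eqref{eq:clearing} from $\bar p$ shows that $F$ belongs to the class.
Further, $|p(x)|$ is the maximum of $|p|$ over all subsolutions, which is the
value of a feasible and bounded linear program. Hence $F$ is a minimum of
finitely many affine functions. In particular, $F$ is bounded and Lipschitz.

\textbf{Construction.}
Let $\lambda_k=2^{-k}$ for $k\in\mathbb Z$. Set $y^k=0$ whenever $\lambda_k$
exceeds the $\ell^1$-Lipschitz constant of $F$. For larger $k$, let $y^k$ be the
maximizer of least Euclidean norm of
\begin{equation}\label{eq:chain}
F(y)-\lambda_k|y|\qquad\text{over }y\ge y^{k-1}.
\end{equation}
The maximizers form a nonempty compact convex set, so $y^k$ is well defined. The
initial terms $y^k=0$ maximize \eqref{eq:chain} as well. Define
\[
u_i(t)=\sum_k\lambda_k\bigl(t\wedge y_i^k-t\wedge y_i^{k-1}\bigr),\qquad
U(x)=\sum_iu_i(x_i).
\]
The slopes of $u_i$ are bounded, nonnegative and nonincreasing.

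\textbf{The two inequalities.}
Fix $x\ge0$ and let $z=x\wedge y^k-x\wedge y^{k-1}$. Then $z\ge0$ and
$x\wedge y^{k-1}\le y^{k-1}\le y^k-z$. Decreasing increments and the optimality
of $y^k$ give
\[
F(x\wedge y^k)-F(x\wedge y^{k-1})\ge F(y^k)-F(y^k-z)\ge\lambda_k|z|.
\]
Summing over $k$ yields $F(x)\ge U(x)$.

Optimality also gives $F(y^k+z)\le F(y^k)+\lambda_k|z|$ for all $z\ge0$.
Consequently, $\OPT\le F(y^k)+\lambda_k$ and
$F(y^k)-F(y^{k-1})\le2\lambda_k|y^k-y^{k-1}|$. Summing the latter bound shows
$F(y^k)\le2U(y^k)$. If $|y^k|\le1$ for all $k$, letting $k\to\infty$ gives
$\OPT\le2V$. Otherwise take the first $k$ with $|y^k|>1$. By concavity,
$V\ge U(y^k)/|y^k|\ge\lambda_k$, and hence
$\OPT\le2U(y^{k-1})+\lambda_{k-1}\le4V$.

\textbf{Locality.}
For a set $B$ of banks, let $p^B(x)$ be the greatest solution of the clearing
equations on $B$ when all other banks pay in full. These equations read
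\[
\bar p_i-p_i=\Bigl(\sum_{j\in B}\Pi_{ji}(\bar p_j-p_j)-C_i-x_i\Bigr)^+,
\qquad i\in B,
\]
so they involve only the subnetwork on $B$ and its features. Comparing the
iterations gives $p\le p^B\le p^Q$ for $Q\subset B$.

Let $Q$ be a default cluster. Banks that do not default pay in full for every
$x\ge0$, and this includes all neighbors of $Q$ outside $Q$. The vector that
equals $p^Q$ on $Q$ and $p$ elsewhere is therefore a subsolution of
\eqref{eq:clearing}. It follows that $p=p^Q$ on $Q$. Thus $F$ is a sum of one
term per cluster, and \eqref{eq:chain} splits accordingly. Outside the clusters
we have $u_i=0$. On a cluster, the $u_i$ are determined by that cluster alone,
and they do not depend on its labeling because the maximizer of least norm is
unique.

Finally, let $B$ be the set of banks in the view of $i$. The set
$\{j:p_j^B(0)<\bar p_j\}$ contains only defaulting banks. If $i$ lies in a
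cluster $Q$, then $Q\subset B$ and this set contains $Q$. The view therefore
determines whether $i$ defaults and, if so, its cluster.
\end{proof}

\subsubsection{Test networks}

Fix a local rule and $\eps\in(0,1)$. For a type $t=(s,d)$, let $W_t$ be the
total weight drawn by a pair of this type. Its law is the same in all test
networks with $n$ banks. Define
\[
f_t(z)=\E\min\Bigl\{1,\frac{W_t}{sz}\Bigr\}\quad(z>0),\qquad
f_t(0)=\Prob(W_t>0).
\]
The function $f_t$ is continuous and nonincreasing and tends to zero, while
$zf_t(z)$ is nondecreasing. The \emph{level} of $t$ is
$\zeta_t=\sup(\{0\}\cup\{z>0:f_t(z)\ge\eps\})$.

\begin{lemma}[Levels]\label{lem:levels}
Let $t=(s,d)$ be a type.
\begin{enumerate}
\item[(i)] We have $f_t(z)\le\eps$ for $z\ge\zeta_t$, and
$f_t(z)\le\eps\zeta_t/z$ for $0<z\le\zeta_t$.
\item[(ii)] With probability at least $1-e^{-m\eps/8}$, a group of $m$ pairs of
type $t$ has total weight at least $m\eps s\zeta_t/2$.
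\item[(iii)] In a test network for $t$, let $S$ be the total weight of the
decoys, and let $J$ bound the relief that a unit budget can produce in them.
Then the performance is at most $J/d+\E f_t(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\zeta_t=0$, then $f_t\le\eps$ everywhere, and (i) and (ii) are immediate.
Otherwise $f_t(\zeta_t)=\eps$, and (i) follows from the monotonicity of $f_t(z)$
and $zf_t(z)$. For (ii), the $m$ variables $\min\{1,W_t/(s\zeta_t)\}$ are
independent, lie in $[0,1]$ and have mean $\eps$. By the Chernoff bound, their
sum is below $m\eps/2$ with probability at most $e^{-m\eps/8}$.

For (iii), the weight $W$ of a target pair is independent of $S$. The pair
receives at most $W/S$, and it receives nothing if $W=0$. Its expected relief is
thus at most $ds\,\E f_t(S)$. There are $1/s$ targets, and $\OPT\ge d$.
\end{proof}

\subsection{Proofs for Subsection~\ref{subsec:factorized}}

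We use the identities
\begin{equation}\label{eq:identities}
\alpha(q+1)=1,\qquad \alpha q=1/\sqrt2,\qquad q^2-1=2q,\qquad 1-1/q=2\alpha.
\end{equation}

\subsubsection{The guarantee of the lottery rule}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\eps=n^{-\alpha}$, so that $n\eps^{q+1}=1$. Put $h_i=\eps^q\phi_i$ and
$l_i=\eps^qh_i$. After multiplying all weights by a common factor, the rule
\eqref{eq:rule} draws $W_i=h_i$ with probability $\eps$ and $W_i=l_i\le h_i$
otherwise. We show that
\begin{equation}\label{eq:goal}
\E\sum_iu_i(x_i)\ge\frac3{2048}\,\eps V.
\end{equation}
By Lemma~\ref{lem:utilities}, the performance is then at least
$3\eps/8192>\eps/3000$.

Multiplying all $u_i$ by a positive constant changes neither the injection nor
the validity of \eqref{eq:goal}. Since $V>0$, some $h_i$ is positive. By
continuity, we may therefore assume that
\[
\sum_i\mu_i=\frac14,\qquad\text{where }\mu_i=l_i+\eps\min\{1,h_i\}.
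\]
As $\E\min\{1,W_j\}\le\mu_j$, Markov's inequality gives
$\Prob(\sum_{j\ne i}W_j\ge1)\le1/4$. The complementary event is independent of
$W_i$, and on it $x_i\ge W_i/(1+W_i)\ge\min\{1,W_i\}/2$. Concavity yields
\[
\E u_i(x_i)\ge\tfrac38\,g_i,\qquad\text{where }g_i=\E u_i(\min\{1,W_i\}).
\]
It suffices to prove that $\sum_ig_i\ge1/64$, and that $\sum_ig_i\ge\eps V/2$
whenever $\eps V\ge4$. Together these give $\sum_ig_i\ge\eps V/256$, which
implies \eqref{eq:goal}.

\textbf{The first bound.}
Fix a bank and drop its index. Let $s$ attain the maximum in \eqref{eq:rule},
and put $v=u(s)$ and $d=v/s$, so that $h=\eps^qsd^{\,q}$. If $d<1/4$, then
\[
\mu\le2\eps h\le2\eps^{q+1}4^{-q}\le\frac1{8n}.
\]
The banks with $d\ge1/4$ thus have total mass $\sum\mu_i\ge1/8$. We show that
each of them satisfies $g\ge\mu/8$.

By concavity, $u(\min\{1,w\})\ge\min\{v,dw\}$ for all $w\ge0$. Hence
\begin{equation}\label{eq:two}
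g\ge\min\{v,dl\}\qquad\text{and}\qquad g\ge\eps\min\{v,dh\}.
\end{equation}
Using $s\ge1/n=\eps^{q+1}$ and \eqref{eq:identities}, we obtain
\[
v^q=s^{q-1}\eps^{-q}h\ge\eps^{q^2-1-q}h=\eps^qh=l.
\]
Since $l\le1$, this gives $v\ge l$, and so $g\ge l/4$ by \eqref{eq:two}. It also
gives $v\ge\eps h^{1/q}\ge\eps\min\{1,h\}$. We now distinguish two cases.
\begin{itemize}
\item If $v\ge h$, the second bound in \eqref{eq:two} yields $g\ge\eps h/4$.
\item If $v<h=\eps^qvd^{\,q-1}$, then $d>\eps^{-q/(q-1)}\ge\eps^{1-q}$, because
$q\ge2=(q-1)^2$. Hence $dl\ge\eps h$, and the first bound in \eqref{eq:two}
yields $g\ge\eps\min\{1,h\}$.
\end{itemize}
In both cases $g\ge\frac14\max\{l,\eps\min\{1,h\}\}\ge\mu/8$, as required.

\textbf{The second bound.}
Assume that $\eps V\ge4$. Let $x^*$ attain $V$ and put
$y_i=\max\{x_i^*,1/n\}\in[1/n,1]$. Then $|y|\le2$ and $\sum_iu_i(y_i)\ge V$. The
banks with $u_i(y_i)<y_iV/4$ contribute at most $V/2$ to this sum. Every other
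bank satisfies
\[
h_i\ge y_i\bigl(\eps u_i(y_i)/y_i\bigr)^q\ge y_i(\eps V/4)^q\ge y_i,
\]
and therefore $g_i\ge\eps u_i(y_i)$. Summing gives $\sum_ig_i\ge\eps V/2$.
\end{proof}

\subsubsection{The matching upper bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By the choice of $c_0$, we may assume that $n$ is large. Let
$N=\lfloor n/4\rfloor$, $\eps=N^{-\alpha}$ and $\nu=\lceil\log_2N\rceil$. By
\eqref{eq:identities}, we have $N\eps=\eps^{-q}$ and $N^{1/q-1}=\eps^2$.
Consider the types
\[
(s,2^{j/q}),\qquad s\in\{1,1/N\},\quad j\in\{0,\dots,2\nu\},
\]
and call $j$ the index of the type. All amplifications are at most
$(2N)^{2/q}\le n$. For each such type $t$, with index $j$ and amplification $d$,
we define a test network $G_t$.
\begin{itemize}
\item If $j>\nu$, let $h=\lfloor\log_2(N\eps/2)\rfloor\in[0,\nu]$. The decoys
are $N$ pairs of size $1$ and index $j-h$. We may take
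$J=2^{-h/q}d\le(4\eps^q)^{1/q}d\le2\eps d$.
\item If $j\le\nu$, there is one group of decoys for each $k\in\{0,\dots,\nu\}$.
It has $m_k=\lceil16(k+1)/\eps\rceil$ pairs of size $1/N$ and index $j+\nu-k$.
We may take
\[
J=\sum_{k=0}^\nu\frac{m_k}N\,2^{(\nu-k)/q}d
\le34\,\frac{N^{1/q-1}}{\eps}\,d\sum_{k\ge0}(k+1)2^{-k/q}=O(\eps d).
\]
\end{itemize}
For large $N$ there are at most $N$ targets and $N$ decoys, so $n$ banks
suffice.

Now fix a local rule, and choose the type $t$, of index $j$, that minimizes
$\zeta_t/2^j$. Every type $t'$ of index $j'$ then satisfies
\begin{equation}\label{eq:minimal}
\zeta_{t'}\ge2^{j'-j}\zeta_t.
\end{equation}
By Lemma~\ref{lem:levels}(iii), it suffices to show that $\E f_t(S)\le3\eps$ in
$G_t$. This is clear if $\zeta_t=0$, so assume that $\zeta_t>0$.

If $j>\nu$, Lemma~\ref{lem:levels}(ii) and \eqref{eq:minimal} give
$S\ge N\eps2^{-h}\zeta_t/2\ge\zeta_t$, except with probability
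$e^{-N\eps/8}\le\eps$. Hence $\E f_t(S)\le2\eps$.

If $j\le\nu$, the same argument shows that group $k$ has total weight at least
\[
\frac{m_k\eps}{2N}\,2^{\nu-k}\zeta_t\ge2^{-k}\zeta_t,
\]
except with probability $e^{-2(k+1)}\le4^{-k-1}$. Thus
$\Prob(S<2^{-k}\zeta_t)\le4^{-k-1}$ for $0\le k\le\nu$. By
Lemma~\ref{lem:levels}(i), we have $f_t(S)\le2^k\eps$ when
$S\ge2^{-k}\zeta_t$. Therefore
\[
\E f_t(S)\le\eps+\sum_{k=1}^\nu2^k\eps\,\Prob(S<2^{1-k}\zeta_t)
+\Prob(S<2^{-\nu}\zeta_t)
\le\eps+\eps\sum_{k\ge1}2^{-k}+4^{-\nu-1}\le3\eps.\qedhere
\]
\end{proof}

\subsubsection{Realization by an MPNN}

We use the averaging argument of \cite{GKMS} and the standard simulation of
color refinement by message passing \cite{Xu}.

\begin{proof}[Proof of Proposition~\ref{prop:mpnn}]
Form the disjoint union of the given networks. Since \eqref{eq:chain} splits
over clusters, this does not change the $u_i$. Color the banks by their
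features. Then repeatedly split each color class according to the total
liabilities of a bank to, and its total claims on, every class, until the
coloring is stable.

Let $A$ be the matrix that averages over the final classes. It is nonnegative,
it preserves sums, and it is the orthogonal projection onto the vectors that are
constant on classes. This subspace is invariant under $L$ and $L^\top$, so $A$
commutes with $L^\top$. As $\bar p$ is constant on classes, $A$ also commutes
with $\Pi^\top$. If $p$ is a subsolution of \eqref{eq:clearing} for $x$, then
$Ap$ is a subsolution for $Ax$. Hence $F(Ax)\ge F(x)$. If $Ay^{k-1}=y^{k-1}$,
then $Ay^k$ also maximizes \eqref{eq:chain} and has no larger norm, so
$Ay^k=y^k$. By induction, $u_i$ depends only on the final color of $i$. The same
holds for the distribution \eqref{eq:rule}, in which $n$ is still the size of
one network.

An MPNN layer in \cite{DGM} applies $\tanh$ to an affine function of
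$(z_i,\sum_jL_{ji}z_j,\sum_jL_{ij}z_j)$, where $z_i$ is the current embedding of
bank $i$. The functions $z\mapsto\tanh(w^\top z+b)$ span a dense subspace of the
continuous functions on any compact set \cite[Theorem~3.1]{Pinkus}. A
sufficiently wide layer can thus map finitely many distinct inputs to linearly
independent vectors.

Let the first layer ignore the two sums and assign linearly independent
embeddings to the initial colors. Whenever the embeddings encode the current
colors in this way, the input of the next layer determines, and is determined
by, the next color. After finitely many layers, the final colors have linearly
independent embeddings. The affine map of the local head can then assign
arbitrary logits to them.

Take as admissible weights zero and the finitely many values that occur in
\eqref{eq:rule}. The local softmax approximates \eqref{eq:rule} arbitrarily
well, and the global softmax can concentrate on the budget $1$. The claim
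follows because $3/8192>1/3000$.
\end{proof}

\subsection{Proofs for Subsection~\ref{subsec:signals}}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:signals}]
Let $\gamma=(4n)^{1/(M-1)}$ and $\Gamma=\gamma^M=4n\gamma$. The global head
finds the integer power $\lambda$ of $\gamma$ in $(V/(4\gamma),V/4]$ and sends
its exponent modulo $M$. This signal identifies the set
$\{\lambda\Gamma^k:k\in\mathbb Z\}$. Bank $i$ takes the largest element
$\lambda_i\le nu_i(1)$ of this set, with $\lambda_i=0$ if $u_i(1)=0$, and uses
\[
y_i=\max\{y\in[0,1]:u_i(y)\ge\lambda_iy\},\qquad W_i=\lambda_iy_i.
\]
Since $nu_i(1)\le nV<\Gamma\lambda$, we have $\lambda_i\le\lambda$ for all $i$.
Let $I=\{i:\lambda_i=\lambda\}$ and $Y=\sum_{i\in I}y_i$.

For $i\notin I$, we have $u_i(1)<\lambda/n$ and
$W_i\le\lambda/\Gamma\le\lambda/n$. For $i\in I$, the definition of $y_i$ gives
$u_i(y)\le u_i(y_i)+\lambda y$ on $[0,1]$. Hence
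$V\le\sum_{i\in I}u_i(y_i)+2\lambda$. Together with $V\ge4\lambda$ and
$u_i(y_i)\ge\lambda y_i$, this shows
\[
\sum_{i\in I}u_i(y_i)\ge\lambda\max\{2,Y\}.
\]
The total weight is at most $\lambda(1+Y)$, so $x_i\ge y_i/(1+Y)$ for $i\in I$.
By concavity and Lemma~\ref{lem:utilities},
\[
F(x)\ge\lambda\,\frac{\max\{2,Y\}}{1+Y}\ge\frac{2\lambda}3
\ge\frac V{6\gamma}\ge\frac{\OPT}{24\gamma}.\qedhere
\]
\end{proof}

For the upper bound, we construct networks no two of which can be served by the
same rule.

\begin{lemma}[Pairwise incompatible networks]\label{lem:clique}
Let $M\ge1$ and $R\ge2$ be integers, let $r>1$, and assume that
$n\ge128M^3R^6\lceil r\rceil^M$. There are $M+1$ test networks with $n$ banks
and amplifications at most $r^M$ such that every local rule has performance
above $1/r+3/R$ on at most one of them.
\end{lemma}

\begin{proof}
Set
\[
\eps=1/R,\qquad\varrho=\lceil r\rceil,\qquad m=8R^2,\qquad\ell=MRm,\qquad
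H=32M^2R^6\varrho^M.
\]
For $0\le k\le M$, let $t_k=(s_k,r^k)$ with $s_k=1/(\ell\varrho^k)$, and write
$\zeta_k$ for its level. The network $G_k$ has targets of type $t_k$. Its decoys
are $H$ pairs of each type $t_j$ with $j<k$ and $m\varrho^k$ pairs of each type
$t_j$ with $j>k$. Each of the $M+1$ groups has at most $H$ pairs, and
$2(M+1)H\le n$. In Lemma~\ref{lem:levels}(iii), we may take
\[
J=r^{k-1}+\sum_{j>k}m\varrho^ks_jr^j\le r^k(1/r+Mm/\ell)=r^k(1/r+\eps).
\]

Suppose that a rule has performance above $1/r+3\eps$ on $G_k$, so that
$\E f_{t_k}(S)>2\eps$. Then every decoy group, consisting of $m'\ge m$ pairs of
some type $t_j$, satisfies
\[
\zeta_k>m'\eps s_j\zeta_j/2.
\]
Otherwise Lemma~\ref{lem:levels}(ii) would give $S\ge\zeta_k$ except with
probability $e^{-R}\le\eps$, and hence $\E f_{t_k}(S)\le2\eps$.

If the performance exceeds $1/r+3\eps$ on both $G_k$ and $G_j$, where $k<j$, we
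obtain
\[
\zeta_k>\frac{m\varrho^k\eps}{2\ell\varrho^j}\,\zeta_j
\qquad\text{and}\qquad
\zeta_j>\frac{H\eps}{2\ell\varrho^k}\,\zeta_k.
\]
The product of the two coefficients is $\varrho^{M-j}\ge1$, which is a
contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:signals}]
We may assume that $n^{1/(M+6)}\ge24$. Let
$r=R=\lfloor n^{1/(M+6)}/3\rfloor\ge n^{1/(M+6)}/6$. Since $128M^3\le3^{M+6}$,
Lemma~\ref{lem:clique} applies. For any $M$ rules, there is one of the $M+1$
networks on which all of them have performance at most
$4/R\le24n^{-1/(M+6)}$.

A guarantee of $\delta$ therefore requires $M+6\ge\log n/\log(24/\delta)$. By
the lower bound, $M=1+\lceil\log_2(4n)\rceil$ signals guarantee $1/48$. This
proves the statement on the number of bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Drawing uniformly one of the $M=1+\lceil\log_2(4n)\rceil$ rules constructed
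above guarantees $1/(48M)$. Conversely, take
$M=\lfloor\log n/\log\log n\rfloor-6$ for large $n$, so that
$n^{-1/(M+6)}\le1/\log n$. Averaged over the $M+1$ networks of the previous
proof, every local rule has performance at most $1/(M+1)+24/\log n$. The same
bound holds for every mixture of rules that is chosen independently of the
network.
\end{proof}

\subsection{Proof for Subsection~\ref{subsec:beta}}

\begin{proof}[Proof of Theorem~\ref{thm:prorata}]
Let $w_i=\max\{-C_i,0\}$. Then $p(w)=\bar p$, and in particular $w\ne0$. Since
$\bar p-p(0)\ge w$, we have $F(w)\ge|w|$. If $|w|\le1$, the injection
$w/|w|\ge w$ removes all defaults and is optimal. If $|w|>1$, concavity gives
$F(w/|w|)\ge1$. On the other hand, \eqref{eq:clearing} implies
\[
p(x)-p(0)\le x+\Pi^\top\bigl(p(x)-p(0)\bigr).
\]
Summing the coordinates gives $F(x)\le|x|+\beta F(x)$, so
$\OPT\le1/(1-\beta)$. This proves the guarantee.

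For the converse, let $r=1/(1-\beta)$ and
$R=\lfloor(n/(256r))^{1/6}\rfloor$. If $R<2$, the claimed bound exceeds one.
Otherwise Lemma~\ref{lem:clique} applies with $M=1$, because
$\lceil r\rceil\le2r$. A pair of amplification at most $r$ has financial
connectivity at most $1-1/r=\beta$. On one of the two networks, the performance
is at most
\[
\frac1r+\frac3R\le1-\beta+6\Bigl(\frac{256r}n\Bigr)^{1/6}
\le1-\beta+16\bigl((1-\beta)n\bigr)^{-1/6}.\qedhere
\]
\end{proof}

\end{document}
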